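\documentclass[12pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,mathtools,hyperref}
\usepackage[margin=30truemm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\Cl}{\mathrm{C}}
\newcommand{\RAP}{\mathrm{RAP}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cA}{\mathcal{A}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Four classical reports per quantum report]{Four classical reports per quantum report: large-sample comparison of locally private mechanisms with a common input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\epsilon>0$. A quantum $\epsilon$-private mechanism with $n$ inputs is a tuple of density matrices satisfying $\rho_i\le e^\epsilon\rho_j$ for all $i,j$. Yoshida showed that for $n\ge3$ it need not be a post-processing of a classical $\epsilon$-private mechanism. We study how much of this gap remains when many mechanisms are applied to the same private value. Once $N$ exceeds a threshold depending only on $n$ and $\epsilon$, the tensor product of any $N$ quantum $\epsilon$-private mechanisms, of any finite dimensions, can be prepared without error from $4N$ reports of one classical $\epsilon$-private mechanism, RAPPOR. Hence the quantum optimum is at most four times the classical optimum for every objective function that is monotone under channels and additive on tensor powers. The worst ratio over all $n$ and all such functions tends to $4$ as $\epsilon\to0$ and to $3/2$ as $\epsilon\to\infty$. For these functions, multiplying the classical privacy parameter by $5/2$ also removes the advantage, and the least multiplier that works for all $n$ tends to $2$ as $\epsilon\to0$ and to $3/2$ as $\epsilon\to\infty$.
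\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A data provider who does not trust an analyst can release a randomized report in place of a private value. Local differential privacy limits how strongly the report depends on that value, and one looks for the most useful mechanism within this limit. The report may also be a quantum state. Yoshida \cite{Y1} asked how much is gained in this way, for all reasonable measures of utility at once. We answer this question, with a sharp absolute constant, for the measures that grow linearly when a mechanism is repeated on the same input.

\vskip1ex
\textbf{Classical and quantum mechanisms.}---%
Throughout, $n\ge2$, dimensions are finite, and logarithms are natural. As in \cite{Y1}, let $\CQ_n(\epsilon)$ be the set of tuples $\rho=(\rho_i)_{i=1}^n$ of density matrices, in any dimension, such that
\[
\rho_i\le e^\epsilon\rho_j\qquad(i,j=1,\ldots,n).
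\]
The diagonal tuples form the subset $\Cl_n(\epsilon)$, and we identify them with tuples of probability vectors. A \emph{mechanism} is an element of $\CQ_n(\epsilon)$ for some $\epsilon>0$, and it is \emph{classical} if it is diagonal. The matrices of a mechanism have a common support. By restricting to it, we may take them to be invertible.

Write $\sigma\succeq\rho$ if some completely positive and trace-preserving (CPTP) map sends $\sigma_i$ to $\rho_i$ for every $i$. A real-valued function $\Phi$ of mechanisms with $n$ inputs is \emph{monotone} if $\sigma\succeq\rho$ implies $\Phi(\sigma)\ge\Phi(\rho)$. The two optimal values to be compared are
\[
S_n^\Cl(\epsilon;\Phi)=\sup_{p\in\Cl_n(\epsilon)}\Phi(p),\qquad
S_n^\CQ(\epsilon;\Phi)=\sup_{\rho\in\CQ_n(\epsilon)}\Phi(\rho).
\]
They agree for every monotone $\Phi$ when $n=2$ \cite{YH}, and they can differ when $n\ge3$ \cite{Y1}. Moreover, every $\rho\in\CQ_n(\epsilon)$ satisfies $p\succeq\rho$ for some $p\in\Cl_n(\epsilon')$, where
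\begin{equation}\label{old}
e^{\epsilon'}-1=(n-1)(e^\epsilon-1)
\end{equation}
\cite{Y1}. This general upper bound deteriorates as $n$ grows.

\vskip1ex
\textbf{Repeated use.}---%
Applying two mechanisms independently to the same private value gives the mechanism $\rho\otimes\sigma=(\rho_i\otimes\sigma_i)_{i=1}^n$.

\begin{definition}[Extensive objective function]
A function $\Phi$ is extensive if it is monotone and $\Phi(\rho^{\otimes N})=N\Phi(\rho)$ for all mechanisms $\rho$ and all $N\ge1$.
\end{definition}

An extensive function vanishes on constant tuples and is therefore non-negative. Examples are the relative entropy, the Chernoff information, and any additive monotone R\'enyi divergence of a pair $(\rho_i,\rho_j)$, together with minima and averages of these. More generally, if $\Psi$ is monotone and $\lim_N\Psi(\rho^{\otimes N})/N$ always exists and is finite, then this limit is extensive. Error exponents of decision problems about the private value are of this form.

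\begin{definition}[Unary encoding \cite{EPK,WBLJ}]\label{unary}
For $u,u'>0$, let $P_0,P_1$ be the distributions on $\{0,1\}$ with $P_0(1)=1/(1+e^u)$ and $P_1(0)=1/(1+e^{u'})$. On input $i$, the mechanism $U_n(u,u')\in\Cl_n(u+u')$ releases $n$ independent bits. The $i$th bit has law $P_1$ and the others have law $P_0$. The basic RAPPOR mechanism is $\RAP_n(\epsilon)=U_n(\epsilon/2,\epsilon/2)\in\Cl_n(\epsilon)$.
\end{definition}

\vskip1ex
\textbf{Main results.}---%
Our first theorem says that RAPPOR is universal in large samples, with an overhead that does not depend on $n$, $\epsilon$ or the dimension.

\begin{theorem}\label{main1}
For all $n\ge2$ and $\epsilon>0$, there exists $N_0=N_0(n,\epsilon)$ such that
\[
\RAP_n(\epsilon)^{\otimes4N}\succeq\rho^{(1)}\otimes\cdots\otimes\rho^{(N)}
\]
for all $N\ge N_0$ and all $\rho^{(1)},\ldots,\rho^{(N)}\in\CQ_n(\epsilon)$.
\end{theorem}

The simulation is exact, so every monotone function can be applied to both sides. This gives the following corollary.

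\begin{corollary}\label{cor}
For all $n\ge2$, $\epsilon>0$ and extensive $\Phi$,
\[
S_n^\CQ(\epsilon;\Phi)\le4\,\Phi(\RAP_n(\epsilon))\le4\,S_n^\Cl(\epsilon;\Phi).
\]
\end{corollary}

\begin{definition}
Let $R(\epsilon,\epsilon')$ be the infimum of all $r>0$ such that $S_n^\CQ(\epsilon;\Phi)\le rS_n^\Cl(\epsilon';\Phi)$ for all $n\ge2$ and all extensive $\Phi$. Put
\[
\epsilon_\ext(\epsilon)=\inf\{\epsilon'>0:R(\epsilon,\epsilon')\le1\}.
\]
\end{definition}

Thus $R(\epsilon,\epsilon)$ is the largest quantum advantage for extensive functions, and $\epsilon_\ext(\epsilon)$ is the classical privacy parameter needed to cancel it. Both are worst cases over $n$.

\begin{theorem}\label{main2}
For all $\epsilon>0$,
\[
\max\Bigl\{\frac{8\log\cosh\epsilon}{\epsilon^2},\ \frac32-\frac{2\log2}{\epsilon}\Bigr\}\le R(\epsilon,\epsilon)\le4,
\]
and $R(\epsilon,\epsilon)\le3\epsilon/(2\epsilon-9\log2)$ if $2\epsilon>9\log2$. In particular,
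\[
\lim_{\epsilon\to0}R(\epsilon,\epsilon)=4,\qquad\lim_{\epsilon\to\infty}R(\epsilon,\epsilon)=\frac32.
\]
\end{theorem}

Hence no absolute constant below $4$ works in Theorem~\ref{main1}. This remains true if the classical mechanisms may depend on the target and vary from report to report (Corollary~\ref{optimal}).

\begin{theorem}\label{main3}
For all $\epsilon>0$,
\[
\max\Bigl\{\sqrt{8\log\cosh\epsilon},\ \frac32\epsilon-2\log2\Bigr\}
\le\epsilon_\ext(\epsilon)\le
\min\Bigl\{\frac52\epsilon,\ \frac32\epsilon+\frac92\log2\Bigr\}.
\]
Moreover, $\epsilon_\ext(\epsilon)/\epsilon$ tends to $2$ as $\epsilon\to0$ and to $3/2$ as $\epsilon\to\infty$.
\end{theorem}

For extensive functions, this replaces \eqref{old} with a bound that is free of $n$.

Let us place these results among existing studies. Nam et al.\ \cite{Nam} found a quantum advantage in private hypothesis testing. Yoshida \cite{Y2} then determined the ratio of the optimal values as $\epsilon\to0$ for a class of symmetric objective functions with a prescribed second-order expansion. That ratio is $n(n-1)/(2\lfloor n/2\rfloor\lceil n/2\rceil)$, which is less than $2$. We assume neither symmetry nor smoothness, our upper bound holds for every $\epsilon$, and the worst ratio turns out to be $4$. The two classes of functions overlap, but neither contains the other.

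For two classical inputs, the universality of randomized response underlies the optimal composition theorem \cite{KOV}. Large-sample comparison of classical tuples was developed by Mu et al.\ \cite{MPST} for $n=2$ and by Farooq et al.\ \cite{FFHT} for general $n$. We use the latter theorem. On the quantum side, see \cite{Mat,Rub} for the classical preparation of a pair of states, \cite{Add} for additive R\'enyi divergences, and \cite{MBV} for multivariate divergences. Our task is to control arbitrarily many non-commuting states from the pairwise privacy constraints alone. Lemmas~\ref{moment} and \ref{center} do this.

\vskip1ex
\textbf{Supplement on the scope.}---%
All reports in Theorem~\ref{main1} concern one private value. The theorem does not compare populations of providers who hold different values. Corollary~\ref{cor} does not apply to non-extensive functions, such as the Holevo information or the Fisher information used in \cite{Y1}. The threshold $N_0$ is not explicit.

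\section{Another main result}\label{result}

All our upper bounds follow from one criterion, which we state here and prove in Section~\ref{proof0}.

\begin{definition}
A classical mechanism $p$ simulates $\CQ_n(\epsilon)$ at rate $r$ if for every $r'>r$ there exists $N_0$ such that $p^{\otimes\lfloor r'N\rfloor}\succeq\rho^{(1)}\otimes\cdots\otimes\rho^{(N)}$ for all $N\ge N_0$ and all $\rho^{(1)},\ldots,\rho^{(N)}\in\CQ_n(\epsilon)$.
\end{definition}

In this case $S_n^\CQ(\epsilon;\Phi)\le r\Phi(p)$ for every extensive $\Phi$.

We use exponents $\alpha\in\mathbb{R}^n$ with $\sum_i\alpha_i=1$. Let $\cA_+$ be the set of those with no negative entry. Let $\cA_j$ be the set of those with $\alpha_i\le0$ for all $i\ne j$, and put $\cA_-=\bigcup_j\cA_j$. If $\alpha\in\cA_j$ and $s=\alpha_j-1$, then $s\ge0$ and $\|\alpha\|_1=1+2s$. For a classical mechanism $p$, put
\[
Q_\alpha(p)=\sum_k\prod_{i=1}^np_i(k)^{\alpha_i},
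\]
where $k$ runs over the common support. For $x>0$ and $s\ge0$, put
\[
\ell_x(a)=\log\frac{\cosh((a-\frac12)x)}{\cosh(x/2)},\qquad
d_x(s)=\int_0^1x\tanh\bigl((\tfrac12+sw)x\bigr)\,dw.
\]
Then $\ell_x(1+s)=s\,d_x(s)$, and $d_x$ is increasing and bounded by $x$. Finally, for $\epsilon>0$ and $\alpha\in\cA_+$, put
\begin{gather*}
\nu=2\cosh(\epsilon/2)-2,\qquad\gamma(\epsilon)=\nu+\log(1+\nu),\\
g_\epsilon(\alpha)=\min\Bigl\{\epsilon\bigl(1-\max_i\alpha_i\bigr),\ \gamma(\epsilon)\Bigl(1-\sum_i\alpha_i^2\Bigr)\Bigr\}.
\end{gather*}

\begin{theorem}\label{main0}
Let $\epsilon,r>0$, and let $p$ be a classical mechanism with $p_1,\ldots,p_n$ pairwise distinct. Assume that
\begin{align}
-r\log Q_\alpha(p)&\ge g_\epsilon(\alpha)&&(\alpha\in\cA_+),\label{Ha}\\
r\log Q_\alpha(p)&\ge s\,d_\epsilon(s+1)&&(1\le j\le n,\ \alpha\in\cA_j,\ s=\alpha_j-1).\label{Hb}
\end{align}
Then $p$ simulates $\CQ_n(\epsilon)$ at rate $r$.
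\end{theorem}

\section{Proof of Theorem~\ref{main1} and of the upper bounds}\label{proof1}

In this section we assume Theorem~\ref{main0} and check its hypotheses for unary encodings. Since the bits are independent,
\begin{equation}\label{Qunary}
\log Q_\alpha(U_n(u,u'))=\sum_{i=1}^n\ell(\alpha_i),\qquad
\ell(a)=\log\sum_{b=0,1}P_1(b)^aP_0(b)^{1-a}.
\end{equation}
The function $\ell$ is convex and vanishes at $0$ and $1$. It equals $\ell_x$ when $u=u'=x$. Put $\kappa(x)=d_x(0)=x\tanh(x/2)$.

\begin{lemma}\label{scalar}
For all $x,\epsilon>0$ and $s\ge0$, the following facts hold.
\begin{enumerate}
\item $-\ell_x(a)\ge\kappa(x)a(1-a)$ for $0\le a\le1$, and $\ell_x(a)\ge\kappa(x)|a|$ for $a\le0$.
\item $d_\epsilon(s+1)\le d_\epsilon(s)+d_\epsilon(0)$.
\item $d_\epsilon(s)\le\max\{\kappa(\epsilon)/\kappa(x),\,\epsilon/x\}\,d_x(s)$.
\item $\min\{\epsilon,\gamma(\epsilon)\}<4\kappa(\epsilon/2)\le\epsilon^2/2$.
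\end{enumerate}
\end{lemma}

\begin{proof}
Proof of fact~1. The function $f(y)=\log\cosh\sqrt y$ is concave. With $y_0=(a-\frac12)^2x^2$ and $y_1=x^2/4$, we get
\[
-\ell_x(a)=f(y_1)-f(y_0)\ge(y_1-y_0)f'(y_1)=\kappa(x)a(1-a).
\]
The second inequality follows from convexity and $\ell_x'(0)=-\kappa(x)$.

Proof of fact~2. On $[0,\infty)$, $\tanh$ is subadditive and concave. Hence
\[
d_\epsilon(s+1)-d_\epsilon(s)\le\int_0^1\epsilon\tanh(w\epsilon)\,dw\le\epsilon\tanh(\epsilon/2).
\]

Proof of fact~3. We compare the integrands at $z=\frac12+sw$. If $x\ge\epsilon$, then $\tanh(z\epsilon)\le\tanh(zx)$. If $x\le\epsilon$, then $\tanh(z\epsilon)/\tanh(zx)$ is non-increasing in $z$, because $z\,\partial_z\log\tanh(zx)=2zx/\sinh(2zx)$ decreases in $x$. So the ratio is largest at $z=\frac12$.

Proof of fact~4. We have $4\kappa(\epsilon/2)=2\epsilon\tanh(\epsilon/4)\le\epsilon^2/2$, and $4\kappa(\epsilon/2)>\epsilon$ if $\epsilon>2\log3$. Let $\epsilon\le2\log3$, so that $z=\tanh^2(\epsilon/4)\in(0,\frac14]$. Then $\nu=4z/(1-z)$ and $4\kappa(\epsilon/2)=8\sum_{k\ge1}z^k/(2k-1)$. Therefore
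\[
\frac{4\kappa(\epsilon/2)-\gamma(\epsilon)}{z^2}
=\frac{3z-\log(1+3z)}{z^2}-\sum_{k\ge2}\Bigl(4+\frac1k-\frac8{2k-1}\Bigr)z^{k-2}.
\]
The first term equals $\int_0^19w(1+3zw)^{-1}dw$, and the coefficients in parentheses are positive. Hence the right-hand side decreases in $z$. At $z=\frac14$, the numerator on the left is $\log(27/7)-4/3>0$.
\end{proof}

\begin{lemma}\label{rappor}
For all $x,\epsilon>0$, the mechanism $\RAP_n(2x)$ simulates $\CQ_n(\epsilon)$ at rate
\[
r(\epsilon,x)=\max\Bigl\{\frac{\min\{\epsilon,\gamma(\epsilon)\}}{\kappa(x)},\ \frac{\kappa(\epsilon)}{\kappa(x)},\ \frac\epsilon x\Bigr\}.
\]
\end{lemma}

\begin{proof}
For $\alpha\in\cA_+$, \eqref{Qunary} and fact~1 give $-\log Q_\alpha\ge\kappa(x)(1-\sum_i\alpha_i^2)$. Since $\sum_i\alpha_i^2\le\max_i\alpha_i$, this implies \eqref{Ha}. For $\alpha\in\cA_j$, they give $\log Q_\alpha\ge s(d_x(s)+d_x(0))$. Facts~2 and 3 then imply \eqref{Hb}.
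\end{proof}

\begin{lemma}\label{biased}
If $2\epsilon'>9\log2$, then $U_n(\epsilon'/3,2\epsilon'/3)$ simulates $\CQ_n(\epsilon)$ at rate $3\epsilon/(2\epsilon'-9\log2)$.
\end{lemma}

\begin{proof}
Put $c=(2\epsilon'-9\log2)/3$. At $a=\frac13$, both summands in the definition of $\ell$ are at most $e^{-2\epsilon'/9}$. Thus $\ell(\frac13)\le-c/3$. Convexity gives
\[
-\ell(a)\ge c\min\Bigl\{a,\frac{1-a}2\Bigr\}\quad(0\le a\le1),\qquad
\ell(a)\ge c|a|\quad(a\le0),
\]
and $\ell(a)\ge0$ for $a\ge1$. Hence $\log Q_\alpha\ge cs$ on $\cA_j$, which gives \eqref{Hb} with $r=\epsilon/c$.

Let $\alpha\in\cA_+$, ordered so that $\alpha_1\ge\alpha_2\ge\cdots$. Then $\sum_i\min\{\alpha_i,(1-\alpha_i)/2\}\ge1-\alpha_1$. Indeed, the terms with $i\ge2$ suffice if $\alpha_2\le\frac13$, and the first two terms suffice otherwise. This gives \eqref{Ha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
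Fact~4 and the inequality $\tanh(\epsilon/2)<2\tanh(\epsilon/4)$ show that $r(\epsilon,\epsilon/2)<4$. Apply Lemma~\ref{rappor} with $r'=4$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{main2} and \ref{main3}]
Corollary~\ref{cor} and Lemma~\ref{biased} give both upper bounds on $R(\epsilon,\epsilon)$. Lemma~\ref{biased} also gives $\epsilon_\ext(\epsilon)\le\frac32\epsilon+\frac92\log2$.

Let $\lambda>1$ and $x=\lambda\epsilon$. The last two terms in $r(\epsilon,x)$ are less than $1$. By fact~4, the first is at most
\[
\frac{\min\{1,\epsilon/2\}}{\lambda\tanh(\lambda\epsilon/2)}\le\frac1{\lambda\tanh\lambda},
\]
where we used that $\tanh$ is increasing and concave. The right-hand side is less than $1$ for $\lambda=5/4$, so $\epsilon_\ext(\epsilon)\le\frac52\epsilon$. For any fixed $\lambda>1$, the left-hand side tends to $\lambda^{-2}<1$ as $\epsilon\to0$. Hence $\limsup_{\epsilon\to0}\epsilon_\ext(\epsilon)/\epsilon\le2$.
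\end{proof}

\section{Proof of Theorem~\ref{main0}}\label{proof0}

We construct a classical mechanism $q$ that prepares a block of quantum reports exactly, and then compare $q$ with copies of $p$. The comparison requires $Q_\alpha(q)$ to be small on $\cA_-$ and large on $\cA_+$. We meet the two requirements separately and join the constructions by a telescoping sum.

\begin{definition}
A representation of a tuple $A=(A_i)_{i=1}^n$ of positive semi-definite matrices is a finite family of vectors $v(k)\in(0,\infty)^n$ and non-zero matrices $\tau_k\ge0$ such that $A_i=\sum_kv_i(k)\tau_k$ for all $i$. Its value at $\alpha$ is $\sum_kv(k)^\alpha\Tr\tau_k$, where $v^\alpha=\prod_iv_i^{\alpha_i}$.
\end{definition}

Representations of two tuples give representations of their sum and of their tensor product. The values add and multiply, respectively. If all $A_i$ have trace one, then $q_i(k)=v_i(k)\Tr\tau_k$ defines a classical mechanism. It satisfies $q\succeq A$, by preparing $\tau_k/\Tr\tau_k$ on outcome $k$, and $Q_\alpha(q)$ is the value at $\alpha$.

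The first lemma applies Matsumoto's two-state construction \cite{Mat} to each $A_j$ and a common lower bound $H$. The matrix $H$ plays the role of the classical privacy blanket \cite{BBGN}.

\begin{lemma}\label{star}
Let $A_1,\ldots,A_n$ be positive definite with traces at most one, and put $L_j=\sum_iA_j^{1/2}A_i^{-1}A_j^{1/2}$. There is a representation of $A$ whose value is at most $1+n^s\Tr A_jL_j^s$ for all $j$ and $\alpha\in\cA_j$, where $s=\alpha_j-1$.
\end{lemma}

\begin{proof}
Put $H=(\sum_iA_i^{-1})^{-1}$. Take spectral decompositions $L_j=\sum_k\lambda_{jk}\Pi_{jk}$, where $\lambda_{jk}\ge1$, and put $\tau_{jk}=A_j^{1/2}\Pi_{jk}A_j^{1/2}$. Then $\sum_k\tau_{jk}=A_j$ and $\sum_k\lambda_{jk}^{-1}\tau_{jk}=H$. Define
\[
v_j(j,k)=1-\frac{n-1}{n\lambda_{jk}},\qquad v_i(j,k)=\frac1{n\lambda_{jk}}\quad(i\ne j).
\]
This is a representation, because
\[
\sum_{j,k}v_i(j,k)\tau_{jk}=\Bigl(A_i-\frac{n-1}nH\Bigr)+\frac{n-1}nH=A_i.
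\]
Let $\alpha\in\cA_j$. Then $v(j,k)^\alpha\le(n\lambda_{jk})^s$. For $l\ne j$, we have $\alpha_l\le0$ and $v_l(l,k)\ge1/(n\lambda_{lk})$, so $v(l,k)^\alpha\le1/(n\lambda_{lk})\le1/n$. Summing gives the bound.
\end{proof}

\begin{lemma}\label{moment}
Let $A$ be a tensor product of $N$ elements of $\CQ_n(\epsilon)$. Then
\[
\Tr A_jL_j^s\le n^s\exp\bigl(Ns\,d_\epsilon(s+1)\bigr)\qquad(s\ge0).
\]
\end{lemma}

\begin{proof}
First consider one factor $\rho$, and put $C_i=\rho_j^{1/2}\rho_i^{-1}\rho_j^{1/2}$. We can write
\[
C_i=e^{-\epsilon}I+(e^\epsilon-e^{-\epsilon})E_i,\qquad0\le E_i\le I.
\]
Since $C_i+C_i^{-1}\le(2\cosh\epsilon)I$ and $\Tr\rho_jC_i^{-1}=1$, we have $\Tr\rho_jC_i\le2\cosh\epsilon-1$. Equivalently, $\Tr\rho_jE_i\le\theta\coloneqq e^\epsilon/(e^\epsilon+1)$. For $k\ge2$, the Cauchy--Schwarz inequality and $\|E_i\|\le1$ give
\[
|\Tr\rho_jE_{i_1}\cdots E_{i_k}|\le(\Tr\rho_jE_{i_1})^{1/2}(\Tr\rho_jE_{i_k})^{1/2}\le\theta.
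\]
So every non-empty word in the $E_i$ obeys the same bound. Expanding a product of $m$ of the $C_i$, we obtain
\[
|\Tr\rho_jC_{i_1}\cdots C_{i_m}|\le e^{-m\epsilon}+\theta(e^{m\epsilon}-e^{-m\epsilon})=e^{\ell_\epsilon(1+m)}=e^{m\,d_\epsilon(m)}.
\]

Now $L_j=\sum_iC_i^{(1)}\otimes\cdots\otimes C_i^{(N)}$. Hence $\Tr A_jL_j^m\le n^me^{Nm\,d_\epsilon(m)}$ for every integer $m\ge1$. For $s>0$, take $m=\lceil s\rceil\le s+1$ and use Jensen's inequality $\Tr A_jL_j^s\le(\Tr A_jL_j^m)^{s/m}$. The case $s=0$ is clear.
\end{proof}

We turn to $\cA_+$. For a mechanism $\rho$ and a density matrix $y$, put $\chi_i(y)=\log\Tr y\rho_i^{-1}y$. It is non-negative by the Cauchy--Schwarz inequality. If $y$ is invertible and $y\le c\rho_i$, then $\chi_i(y)\le\log c$.

\begin{lemma}\label{center}
For all $\rho\in\CQ_n(\epsilon)$ and $\alpha\in\cA_+$, there is a density matrix $y$ such that $\chi_i(y)\le2\epsilon$ for all $i$ and $\sum_i\alpha_i\chi_i(y)\le g_\epsilon(\alpha)$.
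\end{lemma}

\begin{proof}
The choice $y=\rho_j$ gives the bound $\epsilon(1-\alpha_j)$. It remains to attain the second term in $g_\epsilon$. In the sums below we omit indices with $\alpha_i=0$.

Put $\mu=e^{\epsilon/2}$, so that $\nu=(\mu-1)^2/\mu$, and put $k(a)=1+\nu(1-a)$. Brouwer's theorem gives a probability vector $(a_i)$ with $a_i$ proportional to $\alpha_i(1+1/k(a_i))$. Writing $k_i=k(a_i)$, we have
\begin{equation}\label{fixed}
\alpha_i\propto\frac{a_ik_i}{1+k_i}.
\end{equation}

We use the inner products $\langle X,Y\rangle_i=\operatorname{Re}\Tr X^*\rho_iY$. They satisfy $\|I\|_i=1$ and $\|X\|_i\le\mu\|X\|_l$. Let $X_i$ be matrices with $\sum_ia_iX_i=0$, and put
\[
V_{il}=I+(\mu-1)X_l-(1-\mu^{-1})X_i.
\]
Then $V_{ii}=I+\nu X_i$. Dropping the non-negative terms with $i\ne l$ gives
\[
\sum_{i,l}a_ia_l\bigl(\mu^2\|V_{il}\|_l^2-\|V_{il}\|_i^2\bigr)\ge(\mu^2-1)\sum_ia_i^2\|I+\nu X_i\|_i^2.
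\]
Expand the left-hand side using $\sum_ia_iX_i=0$. The two multiples of $\sum_{i,l}a_ia_l\|X_i\|_l^2$ cancel, and what remains is
\begin{multline*}
\sum_ia_i\bigl(\mu^2\|I+(\mu-1)X_i\|_i^2-\|I-(1-\mu^{-1})X_i\|_i^2\bigr)\\
=(\mu^2-1)\sum_ia_i\bigl(1+2(1+\nu)\langle I,X_i\rangle_i+\nu(2+\nu)\|X_i\|_i^2\bigr).
\end{multline*}
Therefore
\begin{equation}\label{quad}
\sum_ia_i\bigl(1-a_i+2k_i\langle I,X_i\rangle_i+\nu(1+k_i)\|X_i\|_i^2\bigr)\ge0.
\end{equation}

Now set
\[
G=\Bigl(\sum_i\frac{\alpha_i}{k_i}\rho_i^{-1}\Bigr)^{-1},\qquad
F_i=\frac1{k_i}\rho_i^{-1}G,\qquad
X_i=\frac{k_i}{\nu(1+k_i)}(F_i-I).
\]
Since $\sum_i\alpha_iF_i=I$, \eqref{fixed} gives $\sum_ia_iX_i=0$. The expression in parentheses in \eqref{quad} equals $(k_i^2\|F_i\|_i^2-1)/(\nu(1+k_i))$. Thus \eqref{quad} reads
\[
\Tr G=\sum_i\alpha_ik_i\|F_i\|_i^2\ge Z\coloneqq\sum_i\frac{\alpha_i}{k_i}.
\]
Let $y=G/\Tr G$. For every $1\le i\le n$ we have $e^{-\epsilon}\rho_i\le ZG\le e^\epsilon\rho_i$. Hence $y\le e^{2\epsilon}\rho_i$ and $\chi_i(y)\le2\epsilon$. Also, $\sum_i\alpha_ik_i^{-1}e^{\chi_i(y)}=1/\Tr G\le1/Z$. Two applications of Jensen's inequality give
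\begin{equation}\label{jensen}
\sum_i\alpha_i\chi_i(y)\le\sum_i\alpha_i\log k_i-\log Z\le2\sum_i\alpha_i\log k(a_i).
\end{equation}

We next replace $a_i$ with $\alpha_i$ in \eqref{jensen}. If $i\ne l$ and $a_i\ge a_l$, then
\[
a_ik_i-a_lk_l=(a_i-a_l)\bigl(1+\nu(1-a_i-a_l)\bigr)\ge0.
\]
As $1/\alpha_i\propto1/a_i+1/(a_ik_i)$, it follows that $\alpha_i\ge\alpha_l$. Moreover, $a_i/\alpha_i\propto1+1/k_i$ increases with $a_i$. So the sequences $a_i/\alpha_i$ and $\alpha_i/k(\alpha_i)$ are similarly ordered. The concavity of $\log k$ and Chebyshev's sum inequality with weights $\alpha_i$ yield
\[
\sum_i\alpha_i\log\frac{k(a_i)}{k(\alpha_i)}\le-\nu\sum_i\alpha_i\,\frac{\alpha_i}{k(\alpha_i)}\Bigl(\frac{a_i}{\alpha_i}-1\Bigr)\le0.
\]

Finally, $\phi(x)=\int_0^\nu(1+wx)^{-1}dw$ is decreasing and convex, and $x\phi(x)=\log(1+\nu x)$. For $i\ne l$,
\[
\phi(1-\alpha_i)+\phi(1-\alpha_l)\le\phi(1-\alpha_i)+\phi(\alpha_i)\le\phi(0)+\phi(1)=\gamma(\epsilon).
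\]
Consequently,
\[
2\sum_i\alpha_i\log k(\alpha_i)=\sum_{i\ne l}\alpha_i\alpha_l\bigl(\phi(1-\alpha_i)+\phi(1-\alpha_l)\bigr)\le\gamma(\epsilon)\Bigl(1-\sum_i\alpha_i^2\Bigr).\qedhere
\]
\end{proof}

For the rest of this section, fix $p,r,\epsilon$ as in Theorem~\ref{main0}. The letter $C$ denotes positive constants that depend only on these and on $n$. Put
\[
h(\alpha)=r\log Q_\alpha(p),\qquad
\mathcal{K}=\bigl\{(-rD(T\|p_i))_{i=1}^n\bigr\},
\]
where $D$ is the relative entropy and $T$ runs over the probability vectors on the support of $p$. The set $\mathcal{K}$ is compact. The Gibbs variational principle gives
\begin{equation}\label{gibbs}
h(\alpha)=\max_{t\in\mathcal{K}}\alpha\cdot t\qquad\text{whenever }\sum_i\alpha_i=1.
\end{equation}

\begin{lemma}\label{common}
Let $A$ be a tensor product of $N$ elements of $\CQ_n(\epsilon)$, and let $t\in\mathcal{K}$. There is a density matrix $\sigma_t$ such that $e^{Nt_i}\sigma_t\le ne^{C\sqrt N}A_i$ for all $i$.
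\end{lemma}

\begin{proof}
We choose a density matrix $y_l$ for each factor in turn, following Blackwell's approachability rule \cite{Bla}. Start from $z^{(0)}=0\in\mathbb{R}^n$. Given $z^{(l-1)}$, choose $\alpha\in\cA_+$ such that the positive part $z^{(l-1)}_+$ is a non-negative multiple of $\alpha$. Take $y_l$ from Lemma~\ref{center} for the $l$th factor, and put
\[
x=(\chi_i(y_l)+t_i)_{i=1}^n,\qquad z^{(l)}=z^{(l-1)}+x.
\]
Then $\|x\|_2\le C$, and $\alpha\cdot x\le g_\epsilon(\alpha)+h(\alpha)\le0$ by \eqref{gibbs} and \eqref{Ha}. Hence
\[
\|z^{(l)}_+\|_2^2\le\|z^{(l-1)}_++x\|_2^2\le\|z^{(l-1)}_+\|_2^2+C^2.
\]
It follows that $z^{(N)}_i\le C\sqrt N$ for all $i$.

Put $Y=y_1\otimes\cdots\otimes y_N$ and $H_t=(\sum_ie^{Nt_i}A_i^{-1})^{-1}$. Then $e^{Nt_i}H_t\le A_i$, and
\[
1=(\Tr Y)^2\le(\Tr H_t)(\Tr YH_t^{-1}Y)=(\Tr H_t)\sum_ie^{z_i^{(N)}}\le ne^{C\sqrt N}\Tr H_t.
\]
Take $\sigma_t=H_t/\Tr H_t$.
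\end{proof}

The last lemma is purely classical.

\begin{lemma}\label{classical}
For every $r_1>r$, there exists $\delta>0$ with the following property. If an integer $M\ge1$ and a classical mechanism $q$ satisfy
\begin{equation}\label{profile}
\begin{aligned}
\log Q_\alpha(q)&\ge M\bigl(h(\alpha)-3\delta\bigr)&&(\alpha\in\cA_+),\\
\log Q_\alpha(q)&\le M\bigl(h(\alpha)+3\delta\|\alpha\|_1\bigr)&&(\alpha\in\cA_-),
\end{aligned}
\end{equation}
then $p^{\otimes(\lfloor r_1M\rfloor+1)L}\succeq q^{\otimes L}$ for all sufficiently large $L$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_n$ be the standard basis. Every $\alpha\in\cA_+\cup\cA_-$ has the form $e_j+s(e_j-b)$ with $b\in\cA_+$, $b_j=0$ and $s\ge-1+1/n$. Suppressing $j$ and $b$, put
\[
\Delta_q(s)=\frac{\log Q_\alpha(q)}s=\frac1s\log\sum_kq_j(k)e^{sZ(k)},\qquad
Z(k)=\sum_ib_i\log\frac{q_j(k)}{q_i(k)}.
\]
This function is non-decreasing in $s$. It is continuous in $(b,s)$ with $\Delta_q(0)=\sum_ib_iD(q_j\|q_i)$, and its limit at infinity is $\Delta_q(\infty)=\max_kZ(k)$. As the $p_i$ are distinct, strict H\"older's inequality gives $\Delta_p(-1+1/n)>0$. By compactness, $\Delta_p\ge c_0$ everywhere for some $c_0>0$.

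Choose $s_0\in(0,\frac12]$ such that $r(\Delta_p(s_0)-\Delta_p(-s_0))\le(r_1-r)c_0/2$ for all $j,b$. Then choose $\delta$ such that $3\delta(2+1/s_0)\le(r_1-r)c_0/2$. For $|s|\ge s_0$, \eqref{profile} gives
\[
\Delta_q(s)/M\le r\Delta_p(s)+(r_1-r)c_0/2.
\]
For $|s|<s_0$, use $\Delta_q(s)\le\Delta_q(s_0)$. In both cases $\Delta_q(s)\le r_1M\Delta_p(s)$, and this extends to $s=\infty$. Thus $\Delta_q<\Delta_{p'}$ everywhere for $p'=p^{\otimes(\lfloor r_1M\rfloor+1)}$. These are the hypotheses of (F1) in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main0}]
Let $r<r_1<r'$, and take $\delta$ from Lemma~\ref{classical}. Fix an integer $m\ge\epsilon/\delta$ and a finite $\delta$-net $\mathcal{T}\subset\mathcal{K}$ for the maximum norm. Let $N$ be large and put $M=mN$. No condition on the size of $N$ will depend on the quantum mechanisms.

\emph{Step 1: a block of $N$ reports.}
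Let $A$ be a tensor product of $N$ elements of $\CQ_n(\epsilon)$. By Lemmas~\ref{star} and \ref{moment} and by \eqref{Hb}, it has a representation whose value on $\cA_-$ is at most
\[
1+n^{2s}e^{Nh(\alpha)}\le n^{\|\alpha\|_1}e^{Nh(\alpha)}.
\]
Define a tuple $B$ by
\[
B_i=\sum_{t\in\mathcal{T}}e^{Nt_i}\cdot e^{-\delta N}\sigma_t.
\]
This formula is a representation, with value $e^{-\delta N}\sum_{t\in\mathcal{T}}e^{N\alpha\cdot t}$. By \eqref{gibbs}, for large $N$ this value is at most $e^{Nh(\alpha)}$ on $\cA_-$ and at least $e^{N(h(\alpha)-2\delta)}$ on $\cA_+$.

By Lemma~\ref{common}, $B_i\le A_i/2$ for large $N$. So the matrices $L_j$ of the tuple $A-B$ are at most $2ne^{N\epsilon}I$. By Lemma~\ref{star}, $A-B$ has a representation with value at most $(2ne^{N\epsilon})^{\|\alpha\|_1}$ on $\cA_-$. In all three representations, $v_i(k)/v_l(k)\le e^{CN}$.

\emph{Step 2: a block of $M$ reports.}
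Split a product of $M$ elements of $\CQ_n(\epsilon)$ into blocks $A^1,\ldots,A^m$ of length $N$, and let $B^1,\ldots,B^m$ be as in Step~1. Then
\[
\bigotimes_{b=1}^mA^b=\bigotimes_{b=1}^mB^b+\sum_{b=1}^m
B^1\otimes\cdots\otimes B^{b-1}\otimes(A^b-B^b)\otimes A^{b+1}\otimes\cdots\otimes A^m.
\]
Inserting the representations of Step~1, we obtain $q\in\Cl_n(CM)$ with $q\succeq\bigotimes_bA^b$. The first term alone shows that
\[
\log Q_\alpha(q)\ge M(h(\alpha)-2\delta)\qquad(\alpha\in\cA_+).
\]
Each term contains at most one factor $A^b-B^b$, and $h\ge0$ on $\cA_-$. Hence, for $\alpha\in\cA_-$ and large $N$,
\begin{align*}
\log Q_\alpha(q)&\le Mh(\alpha)+\|\alpha\|_1\bigl(N\epsilon+m\log n+\log(2m+2)\bigr)\\
&\le M\bigl(h(\alpha)+2\delta\|\alpha\|_1\bigr).
\end{align*}

\emph{Step 3: reduction to finitely many classical mechanisms.}
Put $\mathcal{G}=\{1,e,e^2,\ldots,e^{\lceil CM\rceil}\}^n$. Let $\mathcal{W}$ be the polytope of non-negative weights $(w_z)_{z\in\mathcal{G}}$ with $\sum_zw_zz=(1,\ldots,1)$. Each $w\in\mathcal{W}$ defines a classical mechanism $q^w_i(z)=w_zz_i$. It is linear in $w$, and $Q_\alpha(q^w)=\sum_zw_zz^\alpha$.

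Take $q$ from Step~2. Write $(q_i(k))_i=c_k\xi(k)$ with $\xi(k)\in[1,e^{CM}]^n$. Express $\xi(k)$ as a convex combination $\sum_z\theta_{kz}z$ of the corners of a grid cell containing it, and put $w_z=\sum_kc_k\theta_{kz}$. Then $w\in\mathcal{W}$. The stochastic map that sends $z$ to $k$ with probability $c_k\theta_{kz}/w_z$ shows that $q^w\succeq q$. Also,
\[
|\log Q_\alpha(q^w)-\log Q_\alpha(q)|\le\|\alpha\|_1.
\]

Let $\mathcal{W}'$ be the set of all $w$ obtained as the $M$ quantum mechanisms vary. Put $w_z^*=\sup_{w\in\mathcal{W}'}w_z$ and $\mathcal{W}^*=\{w\in\mathcal{W}:w\le w^*\}$. On this polytope,
\[
Q_\alpha(q^w)\le|\mathcal{G}|\sup_{w'\in\mathcal{W}'}Q_\alpha(q^{w'}).
\]
Subdivide $\mathcal{W}^*$ into finitely many polytopes such that, for every $\alpha\in\cA_+$, $Q_\alpha(q^w)$ varies by at most a factor of two on each piece. This is possible by uniform continuity. Let $\mathcal{F}$ be the set of mechanisms $q^w$ for which $w$ is a vertex of a piece that meets $\mathcal{W}'$.

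Since $\log|\mathcal{G}|=O(\log M)$, every member of the finite set $\mathcal{F}$ satisfies \eqref{profile} when $N$ is large. Every product of $M$ elements of $\CQ_n(\epsilon)$ is a CPTP image of a convex combination of members of $\mathcal{F}$.

\emph{Step 4: many blocks.}
Fix $N$ so large that all of the above holds and $r_1+1/M<r'$. Let $L_0$ be a threshold in Lemma~\ref{classical} that works for all members of $\mathcal{F}$. By grouping equal factors, any tensor product of $L$ members of $\mathcal{F}$ can be prepared from
\[
(\lfloor r_1M\rfloor+1)(L+|\mathcal{F}|L_0)
\]
copies of $p$. The same holds for convex combinations of such products, and hence for every product of at most $ML$ elements of $\CQ_n(\epsilon)$. For $N'$ quantum reports, take $L=\lceil N'/M\rceil$. The number of copies is then at most $\lfloor r'N'\rfloor$ for all large $N'$.
\end{proof}

\section{Concrete mechanisms and the lower bounds}\label{concrete}

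We first define two extensive functions. Put $\zeta_j=e^{2\pi\sqrt{-1}\,j/n}$. Given a mechanism $\rho$, let $\rho(\zeta)=\rho_j$ on the arc of the unit circle from $\zeta_{j-1}$ to $\zeta_j$. Integrals over the circle use normalized length. Define
\[
E(\rho)=\inf_F\int\Tr F(\zeta)^*\rho(\zeta)F(\zeta),\qquad\Phi_1(\rho)=-\log E(\rho),
\]
where $F$ runs over the bounded analytic matrix functions on the unit disc with $F(0)=I$. The number $E(\rho)$ is the one-step prediction error of Wiener and Masani \cite{WM}. For $0<\eta<1$, define also
\[
\Phi_2(\rho)=\min_{|\zeta_i-\zeta_j|\ge\eta}\bigl(-\log\Tr(\rho_i\#\rho_j)\bigr),
\]
where $\#$ is the matrix geometric mean. By (F3) in the Appendix, $\Phi_2$ is extensive.

\begin{lemma}\label{szego}
The function $\Phi_1$ is monotone, and $\Phi_1(\rho\otimes\sigma)=\Phi_1(\rho)+\Phi_1(\sigma)$. For a classical mechanism, $E(p)=\sum_k\prod_ip_i(k)^{1/n}$.
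\end{lemma}

\begin{proof}
Restricting to the common support does not change $E$. Write $\rho(\zeta)=\Theta(\zeta)^*\Theta(\zeta)$ as in (F2), and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. The mean value property gives $\int\|\Theta F\|_2^2\ge\|\Theta(0)\|_2^2$, with equality for $F=\Theta^{-1}\Theta(0)$. So $E(\rho)=\|\Theta(0)\|_2^2$. Additivity follows by tensoring the factors $\Theta$. The classical formula follows by taking a diagonal $\Theta$ whose entries are scalar outer functions.

If $\Lambda(X)=\sum_aK_aXK_a^*$ is CPTP and $F(0)=I$, then
\[
\int\Tr F^*\Lambda(\rho(\zeta))F=\sum_a\int\|\Theta K_a^*F\|_2^2\ge\sum_a\|\Theta(0)K_a^*\|_2^2=E(\rho).
\]
This proves monotonicity.
\end{proof}

\begin{lemma}\label{lowC}
Let $p\in\Cl_n(\epsilon')$. Then $\Phi_1(p)\le\epsilon'^2/8$. If $\eta<e^{-\epsilon'}$ and $n\ge2/\eta$, then
\[
\Phi_1(p)+\Phi_2(p)\le-\log(e^{-\epsilon'}-\eta).
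\]
\end{lemma}

\begin{proof}
Put $G_k=\prod_ip_i(k)^{1/n}$. For fixed $k$, the numbers $\log p_i(k)$ lie in an interval of length $\epsilon'$. Hoeffding's lemma (F4) gives $\frac1n\sum_ip_i(k)\le e^{\epsilon'^2/8}G_k$. Summing over $k$ proves the first assertion.

Put $b_k=\frac1n\sum_i\sqrt{p_i(k)}$. Since $p_i(k)\le e^{\epsilon'}G_k$, we have $\frac1n\sum_ip_i(k)\le e^{\epsilon'/2}\sqrt{G_k}\,b_k$. Summing over $k$ and applying the Cauchy--Schwarz inequality gives
\[
E(p)\sum_kb_k^2\ge e^{-\epsilon'}.
\]
Now $\sum_kb_k^2$ is the average, over all $n^2$ pairs $(i,j)$, of the numbers $\sum_k\sqrt{p_i(k)p_j(k)}\le1$. The fraction of pairs with $|\zeta_i-\zeta_j|<\eta$ is at most $\eta/2+1/n\le\eta$. Hence $e^{-\Phi_2(p)}\ge\sum_kb_k^2-\eta$. Since $E(p)\le1$, the second assertion follows.
\end{proof}

The mechanisms in the next lemma adapt the nearly pure states of \cite[Section~5]{Y1}. There the underlying vectors have equal real inner products. Here they lie on an analytic curve, and $\Phi_1$ makes use of their complex phases.

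\begin{lemma}\label{lowQ}
Let $\epsilon,\beta>0$ and $0<\eta<1$. For all sufficiently large $n$, there exists $\rho\in\CQ_n(\epsilon)$ such that
\[
\Phi_1(\rho)\ge\log\cosh\epsilon-\beta,\qquad\Phi_2(\rho)\ge\log\cosh(\epsilon/2)-\beta.
\]
\end{lemma}

\begin{proof}
Let $L\ge1$, let $e_0,\ldots,e_L$ be the standard basis of $\mathbb{C}\oplus\mathbb{C}^L$, and put
\[
c^2=\frac{2L}{L+1}\sinh^2\frac\epsilon2,\qquad
v(\zeta)=c\sum_{k=1}^L\sqrt{\frac2L\Bigl(1-\frac k{L+1}\Bigr)}\,\zeta^ke_k\in\mathbb{C}^L.
\]
On the unit circle, $\|v(\zeta)\|=c$, and the formula for the Fej\'er kernel gives
\begin{equation}\label{fejer}
\|v(\zeta)-v(\zeta')\|^2=4\sinh^2\frac\epsilon2\,
\biggl(1-\Bigl|\frac{\zeta^{L+1}-\zeta'^{L+1}}{(L+1)(\zeta-\zeta')}\Bigr|^2\biggr)\qquad(\zeta\ne\zeta').
\end{equation}
For $\delta>0$, define
\[
T(\zeta)=\begin{bmatrix}1&v(\zeta)^*\\0&I_L\end{bmatrix},\qquad
W(\zeta)=T(\zeta)^*T(\zeta),\qquad S=\diag(1,\delta I_L),
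\]
and put $\omega=\delta^2(L+c^2)$. Then $\rho_i=SW(\zeta_i)S/(1+\omega)$ is a density matrix.

\emph{Privacy.}
Put $u=v(\zeta_j)-v(\zeta_i)$. Then $W(\zeta_j)=T(\zeta_i)^*XT(\zeta_i)$, where $X$ acts as
\[
X_0=\begin{bmatrix}1&\|u\|\\\|u\|&1+\|u\|^2\end{bmatrix}
\]
on a two-dimensional subspace containing $e_0$ and $u$, and as the identity on its complement. We have $\det X_0=1$, and $\Tr X_0\le2\cosh\epsilon$ by \eqref{fejer}. Hence $X\le e^\epsilon I$ and $\rho\in\CQ_n(\epsilon)$.

\emph{The value of $\Phi_2$.}
We have $X_0^{1/2}=(X_0+I_2)/\sqrt{4+\|u\|^2}$ and $T(\zeta_i)e_0=e_0$. By (F3), the $(0,0)$ entry of $W(\zeta_i)\#W(\zeta_j)$ is therefore $(1+\|u\|^2/4)^{-1/2}$. Bounding the other diagonal entries by those of the arithmetic mean, we get
\[
\Tr(\rho_i\#\rho_j)\le(1+\|u\|^2/4)^{-1/2}+\omega.
\]
By \eqref{fejer}, the first term tends to $1/\cosh(\epsilon/2)$ as $L\to\infty$, uniformly over $|\zeta_i-\zeta_j|\ge\eta$.

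\emph{The value of $\Phi_1$.}
The polynomial
\[
F(\zeta)=S^{-1}\begin{bmatrix}1&0\\-v(\zeta)/(1+c^2)&I_L\end{bmatrix}S
\]
satisfies $F(0)=I$. On the unit circle, direct multiplication gives
\[
\Tr F(\zeta)^*SW(\zeta)SF(\zeta)=\frac1{1+c^2}+\omega.
\]
For fixed $L$ and $\delta$, the step function $\rho(\zeta)$ converges uniformly to $SW(\zeta)S/(1+\omega)$ as $n\to\infty$. So $\limsup_nE(\rho)\le(1+c^2)^{-1}+\omega$. Finally, $1+c^2\to\cosh\epsilon$ as $L\to\infty$. The lemma follows by choosing $L$ large, then $\delta$ small, and then $n$ large.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{main2} and \ref{main3}]
Apply Lemmas~\ref{lowC} and \ref{lowQ} to the extensive functions $\Phi_1$ and $\Phi_1+\Phi_2$, and let $\beta,\eta\to0$. For all $\epsilon,\epsilon'>0$, this gives
\[
R(\epsilon,\epsilon')\ge\max\Bigl\{\frac{8\log\cosh\epsilon}{\epsilon'^2},\ \frac{\log\cosh\epsilon+\log\cosh(\epsilon/2)}{\epsilon'}\Bigr\}.
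\]
The stated lower bounds follow, since $\log\cosh x\ge x-\log2$. Together with Section~\ref{proof1}, they give the four limits.
\end{proof}

\begin{corollary}\label{optimal}
Let $\epsilon>0$ and $r<8\epsilon^{-2}\log\cosh\epsilon$. There exist $n$ and $\rho\in\CQ_n(\epsilon)$ with the following property: if $N\ge1$ and $p^{(1)}\otimes\cdots\otimes p^{(M)}\succeq\rho^{\otimes N}$ with all $p^{(l)}\in\Cl_n(\epsilon)$, then $M>rN$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lowQ}, we can choose $\rho$ with $\Phi_1(\rho)>r\epsilon^2/8$. Lemmas~\ref{szego} and \ref{lowC} give $M\epsilon^2/8\ge N\Phi_1(\rho)$.
\end{proof}

\section{Conclusion}

For many reports on a common input, the difference between classical and quantum private mechanisms survives but is bounded by an absolute constant. Four RAPPOR reports per quantum report suffice for every $n$ and $\epsilon$, and no smaller absolute constant does.

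We have determined $R(\epsilon,\epsilon)$ and $\epsilon_\ext(\epsilon)/\epsilon$ only in the two limits. At $\epsilon=1$, for example, Theorem~\ref{main2} gives $3.47<R(1,1)\le4$. We do not know whether $\epsilon_\ext(\epsilon)\le2\epsilon$ for every $\epsilon$. Since $\RAP_n(2\epsilon)$ satisfies \eqref{Hb} with $r=1$, a sharper form of Lemma~\ref{center} could settle this. It would also be useful to find an explicit threshold $N_0$, the best constant for each fixed $n\ge3$, and an extension to adaptively chosen mechanisms.

\section*{Appendix}

We state the published results used in the proofs.

\begin{itemize}
\item[(F1)] \emph{Matrix majorization in large samples} \cite[Theorem~19]{FFHT}.
Let $p,q$ be $n$-tuples of probability vectors with positive entries. Assume the following:
\begin{itemize}
\item $|\log Q_\alpha(p)|>|\log Q_\alpha(q)|$ for every $\alpha\in\cA_+\cup\cA_-$ other than $e_1,\ldots,e_n$;
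\item $\max_k\prod_ip_i(k)^{\beta_i}>\max_k\prod_iq_i(k)^{\beta_i}$ for every $\beta\in\mathbb{R}^n$ with sum zero and exactly one positive entry;
\item $D(p_i\|p_j)>D(q_i\|q_j)$ for all $i\ne j$.
\end{itemize}
Then, for all sufficiently large $L$, one stochastic map sends $p_i^{\otimes L}$ to $q_i^{\otimes L}$ for every $i$.

\item[(F2)] \emph{Spectral factorization} \cite{WM}.
Let $W$ be a measurable matrix function on the unit circle with $cI\le W\le c^{-1}I$ for some $c>0$. There is a matrix function $\Theta$ such that $\Theta$ and $\Theta^{-1}$ are bounded and analytic on the unit disc, and $W=\Theta^*\Theta$ almost everywhere on the circle.

\item[(F3)] \emph{The geometric mean} \cite{Ando}.
For positive semi-definite $A,B$ with a common support, put $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$, with inverses taken on that support. This mean is multiplicative under tensor products and is at most $(A+B)/2$. It satisfies $(T^*AT)\#(T^*BT)=T^*(A\#B)T$ for invertible $T$, and $\Lambda(A\#B)\le\Lambda(A)\#\Lambda(B)$ for completely positive $\Lambda$.

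\item[(F4)] \emph{Hoeffding's lemma} \cite{Hoe}.
If a random variable $X$ takes values in an interval of length $a$, then $\log\mathbb{E}e^X\le\mathbb{E}X+a^2/8$.
\end{itemize}

\end{document}
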